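# The Lag Lasso: Minimax Estimation of Direct Effects in Models with an Unknown Spatial Process and Endogenous Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely the coefficient on an endogenous variable can be estimated when both stages of the model contain stable spatial processes of unknown form and unrestricted order. For every symmetric weights matrix $W$, the minimax squared error is of order $1/\mathcal N$, where $\mathcal N$ is the value of a Lasso regression of the identity matrix on the powers of $W$. For contiguity matrices of bounded degree, root-$n$ estimation is possible if and only if a positive fraction of the eigenvalues are exactly zero. For a broad class of matrices with a limiting spectral density, we find $\mathcal N$ with its exact constant. It is asymptotic to $\pi n/(2\log n)$ on a ring and to $n\log\log n/\log n$ on a rook lattice. One instrumental variables estimator, with no tuning parameter, attains the minimax rate for every $W$. In the root-$n$ case and on these lattices it is also uniformly asymptotically normal and efficient.

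## 1 Introduction

Applied researchers often want a single structural coefficient from data in which units influence one another. They may be willing to supply a spatial weights matrix (SWM), but not to say which variables enter with spatial lags, or up to what order. This paper asks how much precision is lost by leaving the spatial process unspecified.

The question comes from Barde, Cherodian and Tchuente (2024), henceforth BCT. They consider an instrumental variables (IV) model with unknown spatial lags in both stages. Following the Eigenvector Spatial Filtering (ESF) approach of Griffith (2003), they replace the lags by eigenvectors of the SWM, selected by Lasso. They state a root-$n$ normal limit under the assumption that the spatial terms are sparse in the eigenvector basis. That assumption is not derived from the lag model, so it has remained open what the lag model itself permits.

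Several studies allow many lags. Gupta and Robinson (2015) let the number of autoregressive parameters grow, and Ma and Leng (2026) regress on a growing number of powers of a network matrix. Both impose conditions that limit collinearity among the lags. Powers of one symmetric matrix, however, are exponentially collinear: the Chebyshev polynomial of degree $p$ is bounded by one on $[-1,1]$ and has leading coefficient $2^{p-1}$. Hayes and Levin (2024) give minimax bounds for a first-order model with growing degrees. Guan et al. (2023) and Huang (2026) study spatial confounding in the spectral domain, assuming that it vanishes at fine scales. To our knowledge, neither the optimal rate nor the efficiency bound is known for the model of unrestricted order.

We obtain both, assuming of the lag coefficients only stability and a bound on their absolute sum. The answer is governed by the *effective sample size*

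$$
\mathcal N=\inf_{c_1,c_2,\ldots}\Big\{\Big\|I-\sum_{j\ge1}c_jW^j\Big\|_F^2+\Big(\sum_{j\ge1}|c_j|\Big)^2\Big\}. \tag{1}
$$

1. For every $n$ and every symmetric $W$, the minimax risk is of order $1/\mathcal N$ (Theorem 1).
2. For contiguity matrices of bounded degree, $\mathcal N=\dim\ker W+o(n)$ (Theorem 2).
3. When the eigenvalues have a limiting density, we evaluate $\mathcal N$. We obtain the exact constant when zero is inside the spectrum, and the exact exponent when it lies in a gap (Theorem 3).
4. When the kernel is proportional to $n$ in case 2, or zero is inside the spectrum in case 3, our estimator is efficient and has valid standard errors (Theorem 4).

In particular, no estimator is uniformly root-$n$ consistent on the usual rook and queen lattices.

Our arguments draw on earlier ideas. Using the residual of a penalised regression as an instrument comes from Zhang and Zhang (2014). Its optimality for a fixed design with bounded nuisance coefficients is due to Armstrong, Kolesár and Kwon (2020), building on Donoho (1994), and Theorem 1(c) adapts their result. Efficiency at variance rate $\log n/n$ is known for analytic signals in white noise (Golubev, Levit and Tsybakov, 1996). Theorem 2 uses a determinant argument of Lück (1994).

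Problem (1) is a Christoffel function with a penalty on the coefficients in place of a bound on the degree. Theorem 3(a) is thus a counterpart of the asymptotics of Máté, Nevai and Totik (1991) and Totik (2000). Its proof borrows scaling limits from Lubinsky (2008) and the peak-function method from Tian (1990). Exponents like that in Theorem 3(b) are familiar from analytic continuation (Demanet and Townsend, 2019; Grabovsky and Hovsepyan, 2020).

Section 2 gives the model and the estimator, Section 3 the theorems, and Section 4 their application to common SWMs. Section 5 concludes. Proofs are in Appendix A.

## 2 Structural model and estimation procedure

### 2.1 Underlying structural model

Let $W$ be a known, non-random, symmetric $n\times n$ matrix. Its eigenvalues are $-1\le\lambda_1\le\dots\le\lambda_n\le1$, with orthonormal eigenvectors $E_1,\dots,E_n$.

A *filter* is a real power series $h(\lambda)=\sum_{j\ge0}h_j\lambda^j$ with $\|h\|_1=\sum_j|h_j|<\infty$. We have $\|gh\|_1\le\|g\|_1\|h\|_1$ and $\|h(W)\|_{\rm op}\le\|h\|_1$. If $\|h\|_1<1$, then $1/(1-h)$ is a filter of norm at most $1/(1-\|h\|_1)$.

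We observe an outcome $y$, an endogenous variable $x$, and $Z=(z_0,z_1,\dots,z_k)$. Here $z_0$ is the excluded instrument and $z_1,\dots,z_k$ are exogenous covariates. The model is

$$
\begin{aligned}
y&=\rho_1(W)y+b(W)x+\sum_{l=1}^k\gamma_l(W)z_l+\varepsilon,\\
x&=\rho_2(W)x+\sum_{l=0}^k\phi_l(W)z_l+u,\\
\varepsilon&=\Gamma_{11}(W)e_1+\Gamma_{12}(W)e_2,\qquad u=\Gamma_{21}(W)e_1+\Gamma_{22}(W)e_2 .
\end{aligned}\tag{2}
$$

The vectors $e_1,e_2$ are innovations. All the filters are unknown, and $\rho_1(0)=\rho_2(0)=0$. Write

$$
\beta=b(0),\qquad \zeta=\phi_0(0),\qquad \sigma^2=\Gamma_{11}(0)^2+\Gamma_{12}(0)^2 .
$$

The target is the structural coefficient $\beta$, which BCT call the direct effect. It differs from the average direct impact of LeSage and Pace (2009), which includes feedback through neighbours. Model (2) contains BCT's higher-order specification, and also allows spatial lags of $x$ and spatially dependent errors.

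### 2.2 The Lag Lasso

For $s>0$, define

$$
\mathcal N(s)=\inf_{c(0)=0}\big\{\|I-c(W)\|_F^2+s^2\|c\|_1^2\big\}, \tag{3}
$$

$$
J(s)=\inf_{c}\Big\{\Big\|z_0-\sum_{(j,l)\ne(0,0)}c_{jl}W^jz_l\Big\|^2+s^2\Big(\sum_{(j,l)\neq(0,0)}|c_{jl}|\Big)^2\Big\}. \tag{4}
$$

Put $\mathcal N=\mathcal N(1)$ and $J=J(1)$. Both problems are convex. In each, the residuals along any minimising sequence converge to a unique limit, which we call the residual of the problem.

> **Algorithm 1 (Lag Lasso).**
>
> 1. Solve (4) with $s=1$ and save the residual vector $r$.
> 2. Set $\hat\beta=r'y/r'x$, or zero if $r'x=0$.
> 3. Solve (3) with $s=1$ and save the residual matrix $G$.
> 4. Compute
> $$\hat\sigma^2=\min_{a\in\mathbb R^k}\frac{\|G(y-\hat\beta x-\sum_{l\ge1}a_lz_l)\|^2}{\|G\|_F^2},\qquad \widehat{\rm se}=\frac{\hat\sigma\|r\|}{|r'x|}.$$

The first step extracts the part of the instrument that spatial lags with moderate coefficients cannot imitate. No spatial parameter is estimated and no lag order is chosen.

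## 3 Theoretical results

### 3.1 Assumptions

Fix $k\ge0$, $0<\bar\rho<1$, $L\ge2$ and $M\ge1$.

**Assumption 1 (Stability).** The collection of filters $\theta$ lies in the set $\Theta$ defined by three conditions: $\|\rho_1\|_1,\|\rho_2\|_1\le\bar\rho$; every other filter has norm at most $L$; and $|\zeta|,\sigma\ge1/L$.

**Assumption 2 (Regularity of the data).**

1. $Z$ and $e=(e_1',e_2')'$ are independent and have mean zero. The covariance matrices of $\operatorname{vec}Z$ and $e$ have eigenvalues in $[1/M,M]$.
2. $\operatorname{vec}Z=S\xi$ for a non-random square matrix $S$. The vector $\xi$ consists of $n$ independent centred blocks of length $k+1$, with identity covariance and sixth moments at most $M$.

Assumption 1 imposes no rate of decay on the lag coefficients. Assumption 2 allows heteroskedasticity and cross-sectional correlation of unknown form.

It also covers a row-normalised matrix $D^{-1}A$, where $A$ is a symmetric adjacency matrix and $D$ holds its positive, bounded degrees. Multiplying that model by $D^{1/2}$ gives (2) with the symmetric matrix $D^{-1/2}AD^{-1/2}$ and a larger $M$.

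For the distribution theory we use a stronger condition.

**Assumption 3 (Independent primitives).** Assumption 2 holds. The rows of $Z$ are independent, with bounded sixth moments and a common covariance matrix $\Sigma$ that does not depend on $n$. The pairs $(e_{1i},e_{2i})$ are independent, with identity covariance and bounded fourth moments.

### 3.2 The minimax rate

Let $\ell_0(a)=\min(1,a^2)$. The truncation is needed because a just-identified IV estimator may have no moments.

**Theorem 1.** *Under Assumptions 1 and 2 there are constants $c,C>0$, depending only on $k,\bar\rho,L,M$, such that the following hold for every $n$ and every $W$.*

*(a) The Lag Lasso satisfies $\sup_{\Theta}\mathbb E\,\ell_0(\hat\beta-\beta)\le C/\mathcal N$.*

*(b) If $e$ is Gaussian, every estimator $\tilde\beta$ satisfies $\sup_{\Theta}\mathbb E\,\ell_0(\tilde\beta-\beta)\ge c/\mathcal N$. This remains true in the submodel where $\rho_1$ is a polynomial and all other filters are constants.*

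*(c) Let $Z$ instead be any fixed matrix, possibly containing an intercept. Then the upper and lower bounds over $\Theta$ hold with $\max(1,J)$ in place of $\mathcal N$.*

**Proof:** See Appendix A.2.

The submodel in (b) is an ordinary spatial autoregression of finite but unknown order. Moreover, one of the two hypotheses in the proof has no spatial lags at all. A 95% confidence interval that is valid over $\Theta$ therefore has length at least $c\mathcal N^{-1/2}$ with probability at least one half, even when the data contain no spatial lags. Pretesting cannot remove this cost.

### 3.3 The effective sample size

Along the eigenvector $E_i$, the response of $y$ to $x$ is $b(\lambda_i)/(1-\rho_1(\lambda_i))$. This function of $\lambda$ equals $\beta$ at zero. The eigenvalues near zero therefore play a special role.

**Theorem 2.** *Let $A$ be the adjacency matrix of an undirected graph on $n\ge16$ units. Let $D$ be diagonal with integer entries satisfying $\max(1,\deg i)\le D_{ii}\le d$, where $d\ge2$. Put $W=D^{-1/2}AD^{-1/2}$ and $n_0=\dim\ker A$. For an absolute constant $C$ and all $0<s\le1$,*

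$$
n_0\le\mathcal N(s)\le n_0+C\,\frac{n\log d}{\log\log n}.
$$

*Consequently, for bounded $d$ and Gaussian innovations, the minimax risk is $O(1/n)$ if and only if $\liminf n_0/n>0$.*

**Proof:** See Appendix A.3.

This covers both scaling by the largest row sum and row normalisation. We next consider matrices whose eigenvalues spread over intervals.

**Assumption 4 (Limiting spectrum).** There are a probability density $f$ and a finite union $K\subset[-1,1]$ of non-degenerate closed intervals such that:

1. For every $m$, uniformly over intervals $I$, $\ n^{-1}\#\{i:\lambda_i\in I\}=\int_If+O((\log n)^{-m})$.
2. With finitely many exceptions, each point of $K$ has a neighbourhood on which $f$ is bounded away from zero.
3. For every $\eta>0$, at most $n^{o(1)}$ eigenvalues are farther than $\eta$ from $K$.

For $\lambda$ in the open unit disc, let $U(\lambda)$ be the probability that planar Brownian motion started at $\lambda$ reaches the unit circle before $K$. If $0$ is interior to $K$, put

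$$
\tau=\lim_{t\downarrow0}U(it)/t\in(0,\infty).
$$

Let $\mathcal E_a$ be the set of entire functions that are real on $\mathbb R$ and satisfy $|F(\lambda)|\le C(1+|\lambda|)^Ce^{a|\operatorname{Im}\lambda|}$ for some $C$.

**Theorem 3.** *Let Assumption 4 hold and fix $s>0$.*

*(a) Suppose that $0$ is interior to $K$ and that $f(\pm\lambda)\sim c_\pm f_0(\lambda)$ as $\lambda\downarrow0$. Here $f_0(\lambda)=\lambda^\alpha|\log\lambda|^\kappa$, with $\alpha>-1$, $\kappa\in\mathbb R$ and $c_\pm>0$. Then*

$$
\mathcal N(s)\sim\Lambda\,n\,\delta_nf_0(\delta_n),\qquad \delta_n=\frac{2}{\tau\log n},
$$

*where*

$$
\Lambda=\inf\Big\{\int F(t)^2c_{\operatorname{sgn}t}|t|^\alpha\,dt:\ F\in\mathcal E_1,\ F(0)=1\Big\}\in(0,\infty).
$$

*If $\alpha=0$ and $c_+=c_-$, then $\Lambda=\pi c_+$. In particular, if $f$ is continuous and positive at zero,*

$$
\mathcal N(s)\sim\frac{2\pi f(0)}{\tau}\,\frac{n}{\log n}. \tag{5}
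$$

*(b) If $0\notin K$, then $\mathcal N(s)=n^{1-U(0)+o(1)}$.*

**Proof:** See Appendix A.4.

In case (a), $\mathcal N$ is asymptotically proportional to the number of eigenvalues within $1/\log n$ of zero. The rest of the spectrum matters only through $\tau$.

### 3.4 Asymptotic distribution and efficiency

**Definition 1.** A sequence of SWMs is *regular* if $\mathcal N\to\infty$ and $\mathcal N(s)/\mathcal N\to1$ for every $s\in(0,1)$.

The sequences in Theorem 3(a) are regular. So are those in Theorem 2 with bounded $d$ and $\liminf n_0/n>0$.

Let $\sigma_z^2=1/(\Sigma^{-1})_{00}$ be the variance of the instrument after projection on the covariates, and put

$$
V=\frac{\sigma^2}{\zeta^2\sigma_z^2}.
$$

**Theorem 4.** *Let Assumptions 1 and 3 hold along a regular sequence.*

*(a) Uniformly over $\Theta$,*

$$
\sqrt{\mathcal N/V}\,(\hat\beta-\beta)\to_dN(0,1),\qquad (\hat\beta-\beta)/\widehat{\rm se}\to_dN(0,1).
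$$

*(b) Let $e$ be Gaussian. Let $\theta_0$ satisfy the inequalities of Assumption 1 strictly, with $\Gamma(\lambda)$ non-singular on $[-1,1]$. For every $\|\cdot\|_1$-neighbourhood $\mathcal U$ of $\theta_0$ in $\Theta$, and every bounded continuous loss $\ell\ge0$ that is a non-decreasing function of the absolute error,*

$$
\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{\theta\in\mathcal U}\mathbb E\,\ell\big(\sqrt{\mathcal N}(\tilde\beta-\beta)\big)\ge\mathbb E\,\ell\big(N(0,V(\theta_0))\big).
$$

**Proof:** See Appendix A.5.

The efficiency bound is thus the textbook IV variance with $n$ replaced by $\mathcal N$. The Lag Lasso attains it without knowledge of $\bar\rho$ or $L$, and its confidence intervals need no allowance for bias. Part (b) concerns the full model (2). Excluding lags of $x$ or of the errors might improve the constant, but by Theorem 1(b) it cannot improve the minimax rate.

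### 3.5 Eigenvector filtering

**Proposition 1.** *Let Assumptions 1 and 3 hold. Let $\hat\beta_\Omega$ be two-stage least squares with the eigenvectors $\{E_i:i\in\Omega\}$ as additional controls.*

*(a) Let $k=0$, $y=\rho Wy+\beta x+\varepsilon$ and $x=z_0+u$, with $\operatorname{tr}W=0$. For any data-dependent set with $|\Omega|=o_p(n)$,*

$$
\hat\beta_\Omega=\beta\,n^{-1}\operatorname{tr}(I-\rho W)^{-1}+o_p(1),\qquad n^{-1}\operatorname{tr}(I-\rho W)^{-1}\ge1+\frac{\rho^2\operatorname{tr}W^2}{2n}.
$$

*(b) In the root-$n$ case of Theorem 2, the choice $\Omega=\{i:\lambda_i\ne0\}$ gives $\sqrt{n_0/V}(\hat\beta_\Omega-\beta)\to_dN(0,1)$.*

**Proof:** See Appendix A.6.

A sparse filter therefore has the same asymptotic bias as IV with no filter. This complements the bias analysis of Pace, LeSage and Zhu (2013). In the root-$n$ case, ESF becomes efficient when it controls for every eigenvector outside the kernel.

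## 4 Application to common weights matrices

For $-1<p<1$, a conformal map gives

$$
U(\lambda)=\frac4\pi\left|\operatorname{Im}\operatorname{artanh}\sqrt{\frac{\lambda-p}{1-p\lambda}}\right|\qquad\text{when }K=[p,1]. \tag{6}
$$

When $K=[-1,1]$, we have $U(\lambda)=(4/\pi)|\operatorname{Im}\operatorname{artanh}\lambda|$. So for $K=[-a,1]$ with $0<a\le1$, we get $\tau=2(1+a)/(\pi\sqrt a)$, and (5) becomes

$$
\mathcal N\sim\frac{\pi^2\sqrt a}{1+a}\,f(0)\,\frac n{\log n}.
$$

Table 1 collects examples. The lattices have periodic boundaries and equal sides, and are scaled by their degree.

**Table 1: Effective sample sizes**

| Weights matrix | $\mathcal N$ |
|---|---|
| Bounded degree, with $cn$ disjoint pairs of units having identical neighbours | $\sim n_0\ge cn$ |
| Rook lattice | $\sim n\log\log n/\log n$ |
| Ring | $\sim\pi n/(2\log n)$ |
| Queen lattice | $\asymp n/\log n$ |
| Ring with alternating weights $(1\pm a)/2$, $0<a<1$ | $n^{1-(4/\pi)\arctan a+o(1)}$ |
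| Groups of size $m\ge2$ with equal weights | $\asymp\min(n,m^2)$ |

In the first row, each pair supplies a null vector.

In the next four rows, the eigenvalues are the values of a trigonometric polynomial, or of its signed square root, on a regular grid. Along each coordinate line, a sublevel set consists of boundedly many intervals. Replacing sums by integrals therefore gives Assumption 4.1 with error $O(n^{-1/2})$. The exceptional points in Assumption 4.2 are the finitely many critical values, and no eigenvalue lies outside $K$.

- **Ring.** Here $K=[-1,1]$ and $f(0)=1/\pi$.
- **Rook.** The eigenvalues are $(\cos t_1+\cos t_2)/2$, so $K=[-1,1]$. The classical density is $2\pi^{-2}\mathbf K(\sqrt{1-\lambda^2})$, where $\mathbf K$ is the complete elliptic integral. It is asymptotic to $2\pi^{-2}\log(1/|\lambda|)$ at zero.
- **Queen.** The eigenvalues are $((1+2\cos t_1)(1+2\cos t_2)-1)/8$, so $K=[-1/2,1]$. The zero level consists of a regular curve and one non-degenerate local maximum. Hence $f$ has finite, positive one-sided limits at zero.
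- **Alternating ring.** Here $K=[-1,-a]\cup[a,1]$. Apply (6) to $\lambda^2$ with $p=a^2$.

For groups, the eigenvalues are $1$ and $-1/(m-1)$. The polynomial $(1-\lambda)(1+(m-1)\lambda)$ vanishes at both, so $\mathcal N\le\min(n,4m^2)$. Conversely, $|c(\lambda_i)|\le\|c\|_1/(m-1)$ for at least half of the eigenvalues, which gives the matching lower bound.

## 5 Conclusion

Leaving the spatial process unspecified reduces the sample size from $n$ to $\mathcal N$, a number that can be computed from the SWM before any outcomes are seen. The loss is a constant factor for bounded-degree networks with a large kernel, logarithmic on the usual lattices, and polynomial when zero lies in a spectral gap. The Lag Lasso attains the best rate in every case.

Our formulas involve logarithms and may be approached slowly, so in applications $\mathcal N$ or $J$ should be computed directly. We have not studied the finite-sample accuracy of the normal approximation. Directed networks and misspecified weights remain open.

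## References

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Barde, S., Cherodian, R. and Tchuente, G. (2024). Moran's I 2-stage Lasso: for models with spatial correlation and endogenous variables. arXiv:2404.02584.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics* 19.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Golubev, Y. K., Levit, B. Y. and Tsybakov, A. B. (1996). Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli* 2.

Grabovsky, Y. and Hovsepyan, N. (2020). Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. *Inverse Problems* 36.

Griffith, D. A. (2003). *Spatial Autocorrelation and Spatial Filtering*. Springer.

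Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023). Spectral adjustment for spatial confounding. *Biometrika* 110.

Gupta, A. and Robinson, P. M. (2015). Inference on higher-order spatial autoregressive models with increasingly many parameters. *Journal of Econometrics* 186.

Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd edn. North-Holland.

Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

LeSage, J. and Pace, R. K. (2009). *Introduction to Spatial Econometrics*. CRC Press.

Lubinsky, D. S. (2008). Universality limits in the bulk for arbitrary measures on compact sets. *Journal d'Analyse Mathématique* 106.

Lück, W. (1994). Approximating $L^2$-invariants by their finite-dimensional analogues. *Geometric and Functional Analysis* 4.

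Ma, Y. and Leng, C. (2026). A propagation framework for network regression. arXiv:2601.10533.

Máté, A., Nevai, P. and Totik, V. (1991). Szegő's extremum problem on the unit circle. *Annals of Mathematics* 134.

Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 35.

Pace, R. K., LeSage, J. P. and Zhu, S. (2013). Interpretation and computation of estimates from regression models using spatial filtering. *Spatial Economic Analysis* 8.

Tian, G. (1990). On a set of polarized Kähler metrics on algebraic manifolds. *Journal of Differential Geometry* 32.

Totik, V. (2000). Asymptotics for Christoffel functions for general measures on the real line. *Journal d'Analyse Mathématique* 81.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B* 76.

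## Appendix A: Additional lemmas and proofs of the main results

Constants $C$ may change from line to line.

### A.1 Two lemmas

Let $\mathcal C$ be a compact, convex, symmetric subset of a Euclidean space, and let $a$ be a point of that space. Define

$$
P(s)=\min_{t\ge0,\ v\in\mathcal C}\{\|a-tv\|^2+s^2t^2\},\qquad B(w)=\max_{v\in\mathcal C}\langle w,v\rangle .
$$

In the variables $(t,tv)$, this is a strictly convex quadratic problem on a closed convex cone. So the optimal $t$ and the residual $r=a-tv$ are unique.

Problem (3) is the case where $a=I$ and $\mathcal C$ is the closed convex hull $\mathcal C_W$ of $\{\pm W^j:j\ge1\}$. Problem (4) is the case where $a=z_0$ and $\mathcal C$ is the closed convex hull $\mathcal C_Z$ of $\{\pm W^jz_l:(j,l)\ne(0,0)\}$. For vectors $w\in\mathbb R^n$, $B(w)$ will always refer to $\mathcal C_Z$.

**Lemma 1.** *At the optimum:*

*(i) $B(r)\le s^2t$ and $\langle r,a\rangle=P(s)$.*

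*(ii) $\langle w,a\rangle^2\le P(s)\,(\|w\|^2+B(w)^2/s^2)$ for every $w$.*

*(iii) $\tfrac34s^2t^2\le P(s)-P(s/2)$.*

*Proof.* For $\tilde v\in\mathcal C$ and $\epsilon>0$, we have $tv+\epsilon\tilde v\in(t+\epsilon)\mathcal C$. Differentiating the objective at $\epsilon=0$ gives $\langle r,\tilde v\rangle\le s^2t$. Replacing $t$ by $(1+\epsilon)t$, with $\epsilon$ of either sign, gives $\langle r,tv\rangle=s^2t^2$. This proves (i).

For (ii), apply Cauchy–Schwarz to $|\langle w,a\rangle|\le\|w\|\|r\|+tB(w)$. For (iii), use the same $(t,v)$ in the problem with $s/2$. ∎

Let $G_s$ and $t_s$ be the residual and the optimal $t$ in (3). The matrix $G_s$ is diagonal in the basis $(E_i)$. Since $W^2G_s\in(1+t_s)\mathcal C_W$, Lemma 1(i) gives

$$
\begin{gathered}
\operatorname{tr}G_s=\mathcal N(s)=\|G_s\|_F^2+s^2t_s^2,\qquad \sup_{j\ge1}|\operatorname{tr}G_sW^j|\le s^2t_s,\\
\|G_s\|_{\rm op}\le1+t_s,\qquad \|G_sW\|_F^2\le s^2t_s(1+t_s).
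\end{gathered}\tag{7}
$$

Also $n\ge\mathcal N(s)\ge\min_{t\ge0}\{(1-t)_+^2+s^2t^2\}=s^2/(1+s^2)$.

Define $\tilde Z$ by $\operatorname{vec}\tilde Z=(SS')^{-1}\operatorname{vec}Z$, so that $\mathbb E[z_l\tilde z_m']=\delta_{lm}I$. The next lemma controls all lag orders at once, with no logarithmic loss.

**Lemma 2.** *Under Assumption 2, for non-random $Q=\sum_iq_iE_iE_i'$ and all $l,m$,*

$$
\mathbb E\sup_{j\ge0}\big|\tilde z_m'QW^jz_l-\delta_{lm}\operatorname{tr}QW^j\big|^2\le C\|Q\|_F^2 .
$$

*Proof.* Let $\xi$ have independent standardised blocks of bounded length with bounded moments of order $2p$, where $p\in\{2,3\}$. For every matrix $A$,

$$
\|\xi'A\xi-\operatorname{tr}A\|_{L^p}\le C\|A\|_F. \tag{8}
$$

Indeed, the centred form is the sum of the martingale differences

$$
D_i=\xi_i'A_{ii}\xi_i-\operatorname{tr}A_{ii}+\xi_i'\sum_{j<i}(A_{ij}+A_{ji}')\xi_j .
$$

Burkholder's inequality, in the form $\|\sum D_i\|_{L^p}^2\le C\sum\|D_i\|_{L^p}^2$, applied to the outer and inner sums gives (8).

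Put $X_i=q_i\{(E_i'\tilde z_m)(E_i'z_l)-\delta_{lm}\}$. A sum of the $X_i$ over consecutive indices $I$ is a centred quadratic form in $\xi$. Its matrix has squared Frobenius norm at most $C\sum_Iq_i^2$. Hence

$$
\mathbb E\Big|\sum_IX_i\Big|^3\le\Big(C\sum_Iq_i^2\Big)^{3/2}.
$$

Theorem 1 of Móricz (1976) states that if $\mathbb E|\sum_IX_i|^p\le(\sum_Iu_i)^\mu$ for all such $I$, with $u_i\ge0$ and $\mu>1$, then $\mathbb E\max_h|\sum_{i\le h}X_i|^p\le C_{p,\mu}(\sum_iu_i)^\mu$. The maximal partial sum therefore has $L^3$ norm at most $C\|Q\|_F$.

On $[-1,1]$, each function $\lambda^j$ is bounded by one and has total variation at most two. Summation by parts gives

$$
\sup_j\Big|\sum_i\lambda_i^jX_i\Big|\le3\max_h\Big|\sum_{i\le h}X_i\Big|,
$$

which completes the proof. ∎

### A.2 Proof of Theorem 1

**Upper bounds.** Put $a_i=1-\rho_i$. From (2),

$$
\begin{aligned}
x&=\sum_{l\ge0}(\phi_l/a_2)(W)z_l+a_2(W)^{-1}u,\\
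y-\beta x&=(b/a_1-\beta)(W)x+\sum_{l\ge1}(\gamma_l/a_1)(W)z_l+a_1(W)^{-1}\varepsilon .
\end{aligned}
$$

The filter $b/a_1-\beta$ vanishes at zero. Substituting for $x$ gives

$$
y-\beta x=\sum_{l\ge0}h_l(W)z_l+\psi_1(W)e_1+\psi_2(W)e_2, \tag{9}
$$

where all filters have norm at most $C$, $h_0(0)=0$ and $\psi_i(0)=\Gamma_{1i}(0)$.

Thus each of $y-\beta x$ and $x-\zeta z_0$ is an element of $C\mathcal C_Z$ plus a conditionally centred vector with bounded covariance. By Lemma 1(i), $r'z_0=J$ and $\|r\|^2+B(r)^2\le J$. Therefore

$$
\mathbb E[\{r'(y-\beta x)\}^2\mid Z]\le CJ,\qquad \mathbb E[(r'x-\zeta J)^2\mid Z]\le CJ. \tag{10}
$$

For $J\ge1$, the event $|r'x|<|\zeta|J/2$ has conditional probability at most $C/J$. Outside it, $|\hat\beta-\beta|\le2L|r'(y-\beta x)|/J$. So the conditional risk is at most $C/\max(1,J)$, which is the upper bound in (c).

Now take $w=G\tilde z_0$. By (7) and Lemma 2,

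$$
\mathbb E\|w\|^2+\mathbb EB(w)^2+\mathbb E(w'z_0-\mathcal N)^2\le C\mathcal N .
$$

Lemma 1(ii) and Chebyshev's inequality give

$$
\mathbb E\frac1{\max(1,J)}\le\mathbb P(w'z_0<\mathcal N/2)+\frac4{\mathcal N^2}\mathbb E\{\|w\|^2+B(w)^2\}\le\frac C{\mathcal N}.
$$

This proves (a).

**Lower bound in (b).** Choose a polynomial $c$ with $c(0)=0$ whose objective in (1) is at most $2\mathcal N$. Put $g=1-c$ and $\delta=\epsilon\mathcal N^{-1/2}$, where $\epsilon$ is a small constant. Let $x=z_0+e_2$ under both of the hypotheses

$$
P_0:\ y=x+e_1,\qquad P_1:\ y=-\delta c(W)y+(1+\delta)x+(1+\delta)e_1 .
$$

Both lie in the stated submodel of $\Theta$, because $\delta$ and $\delta\|c\|_1$ are at most $\sqrt2\epsilon$. Their values of $\beta$ differ by $\delta$.

Under $P_1$ we have $y=H(x+e_1)$, where

$$
H=I+\delta g(W)(I+\delta c(W))^{-1},\qquad \|H-I\|_F\le C\epsilon .
$$

Given $Z$, both laws of $(y,x)$ are Gaussian. Their means differ by a vector of norm $\|(H-I)z_0\|$. Their covariance matrices have eigenvalues bounded above and away from zero, and differ by at most $C\epsilon$ in Frobenius norm. The Gaussian formula for the Kullback–Leibler divergence gives

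$$
\mathrm{KL}(P_1,P_0)\le C\,\mathbb E\|(H-I)z_0\|^2+C\epsilon^2\le C\epsilon^2 .
$$

For small $\epsilon$, the total variation distance is at most $1/4$. Any estimator then errs by at least $\delta/2$ with probability at least $3/8$ under one of the hypotheses. This proves (b).

**Lower bound in (c).** Put $\bar J=\max(1,J)$. Choose finitely many coefficients whose objective in (4), with $s=1$, is at most $2\bar J$. Write their residual as $\sum_lg_l(W)z_l$, so that $g_0(0)=1$.

Keep $x=z_0+e_2$, and compare $y=e_1$ with the model

$$
\rho_1=0,\quad b=\delta g_0,\quad\gamma_l=\delta g_l,\quad\varepsilon=e_1-\delta g_0(W)e_2,\qquad\delta=\epsilon\bar J^{-1/2}.
$$

This model lies in $\Theta$, has $\beta=\delta$, and gives $y=\delta\sum_lg_l(W)z_l+e_1$. The divergence is again at most $C\epsilon^2$, and the same argument applies. ∎

### A.3 Proof of Theorem 2

The matrix $I-c(W)$ acts as the identity on $\ker W$, so $\mathcal N(s)\ge n_0$.

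We have $\det(\lambda I-W)=\det(\lambda D-A)/\det D$, and the numerator has integer coefficients. The lowest non-zero coefficient shows that

$$
\prod_{\lambda_i\ne0}|\lambda_i|\ge d^{-n}.
$$

Since all $|\lambda_i|\le1$, at most $n\log d/\log(1/\eta)$ eigenvalues satisfy $0<|\lambda_i|\le\eta$.

Take $1-c(\lambda)=(1-\lambda^2)^m$ with $m=\lfloor\frac14\log_2n\rfloor$, and let $\eta=m^{-1/4}$. Then $\|c\|_1\le2^m\le n^{1/4}$. For $m\ge2$,

$$
\mathcal N(s)\le n_0+\frac{4n\log d}{\log m}+ne^{-2\sqrt m}+\sqrt n .
$$

This gives the upper bound, with the remaining values of $n$ covered by $\mathcal N(s)\le n$. The last assertion follows from Theorem 1. ∎

### A.4 Proof of Theorem 3

The data play no role in this subsection. Here $z=x+iy$ is a complex variable, $r$ is a radius, and $T=\frac12\log n$.

For $R>1$, define $U_R$ as we defined $U$, using the circle of radius $R$. Both functions are continuous in their open discs, harmonic off $K$, zero on $K$, and less than one. They are therefore subharmonic. By continuity of Brownian paths, $U_R\uparrow U$ as $R\downarrow1$.

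If $0$ is interior to $K$, odd reflection extends these functions harmonically from the upper half-plane to a neighbourhood of zero. Hence

$$
U(z)=(\tau+o(1))|y|,\qquad U_R(z)=(\tau_R+o(1))|y|\qquad(z\to0). \tag{11}
$$

Hopf's lemma gives $\tau>0$. Convergence of the bounded harmonic extensions gives $\tau_R\to\tau$.

**Lemma 3.** *Let Assumption 4 hold. Let $h_n$ be filters with $\|h_n\|_1\le C$ and $\sum_ih_n(\lambda_i)^2\le1$. Then, uniformly on compact subsets of the open unit disc,*

$$
|h_n(z)|\le n^{-1/2}\exp\{T(U(z)+o(1))\}.
$$

*Proof.* Let $K'$ be a finite union of closed intervals in the interior of $K$ that avoids the exceptional points. For some $d>0$, the $d$-neighbourhood of $K'$ is at distance more than $d$ from the unit circle, and $f$ is bounded below on it.

Fix $\epsilon\in(0,1/3)$, and put $p=\lceil\epsilon T\rceil$ and $l=de^{-1/\epsilon}$. For $x\in K'$, divide $[x,x+l]$ into $2p$ equal intervals. By Assumption 4.1, each contains at least $cn/T$ eigenvalues for large $n$.

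We can therefore pick points $x_1,\dots,x_p$ in alternate intervals with $|h_n(x_j)|\le C(T/n)^{1/2}$. They satisfy $|x_j-x_m|\ge|j-m|l/(2p)$. The absolute values at $x$ of the Lagrange basis polynomials for these points sum to at most

$$
\sum_{j=1}^p\frac{(2p)^{p-1}}{(j-1)!(p-j)!}\le(4e)^p .
$$

By Cauchy's estimate for $h_n^{(p)}$, the interpolation remainder is at most $C(l/d)^p\le Ce^{-T}$. Since $\log(4e)<3$, we obtain $|h_n|\le e^{-(1-3\epsilon)T}$ on $K'$ for large $n$.

Define $U'$ as $U$ with $K'$ in place of $K$. The maximum principle for $\log|h_n|$ gives

$$
|h_n|\le Cn^{-1/2}e^{T(U'+3\epsilon)}.
$$

Let $K'$ increase to $K$ minus a finite set. Brownian motion does not hit given points at positive times, so $U'\downarrow U$. By Dini's theorem the convergence is locally uniform. As $\epsilon$ is arbitrary, the lemma follows. ∎

**Lemma 4.** *Let $0<3r<1<R'<R$ and $c>0$. Let $\varphi$ be continuous and subharmonic on $|z|<R$, with $\varphi(\bar z)=\varphi(z)$. Let $\Phi_T$ be holomorphic on $|z|<3r$ and real on the real axis, with*

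$$
|\Phi_T|\le e^{T(\varphi-c)}\quad\text{on }r\le|z|\le2r.
$$

*Let $0\le\chi\le1$ be smooth and radial, equal to one on $|z|\le r$ and to zero on $|z|\ge2r$. For large $T$ there is $g_T$, holomorphic on $|z|<R$ and real on the real axis, such that*

$$
|g_T-\chi\Phi_T|\le e^{T(\varphi-c/2)}\quad\text{on }|z|\le R'.
$$

*Proof.* We use Theorem 4.4.2 of Hörmander (1990). For a subharmonic weight $\psi$ on a planar domain, the equation $\bar\partial v=q$ has a solution with

$$
\int|v|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|q|^2e^{-\psi},
$$

provided the right side is finite.

Take $q=\Phi_T\bar\partial\chi$ and $\psi=2T\varphi$. Then $|q|\le Ce^{T(\varphi-c)}$ and $\int|v|^2e^{-2T\varphi}\le Ce^{-2cT}$. The function $g_T=\chi\Phi_T-v$ is holomorphic.

Around each $z$ with $|z|\le R'$, take a disc $\Delta$ of fixed small radius on which $\varphi$ varies by at most $c/4$. On $\Delta$, the function $v$ is the Cauchy transform of $q1_\Delta$ plus a holomorphic function. The mean value property gives

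$$
|v(z)|\le C\big(\|v\|_{L^2(\Delta)}+\sup_\Delta|q|\big)\le Ce^{T(\varphi(z)-3c/4)} .
$$

Finally, replace $g_T(z)$ by $\{g_T(z)+\overline{g_T(\bar z)}\}/2$. ∎

For the lower bounds on $\mathcal N(s)$, choose $c_n$ whose objective in (3) is $O_n\sim\mathcal N(s)$. Put $h_n=(1-c_n)/\sqrt{O_n}$. Then Lemma 3 applies to $h_n$, and

$$
h_n(0)^2\sim1/\mathcal N(s). \tag{12}
$$

**Part (a), rescaling.** Define

$$
m_n=\frac nTf_0(1/T)=n^{1+o(1)},\qquad \nu_n=\frac1{m_n}\sum_i\delta_{T\lambda_i},\qquad \nu(dx)=c_{\operatorname{sgn}x}|x|^\alpha dx .
$$

By Assumption 4.1, the $\nu_n$-measure of an interval is the integral of $f(x/T)/f_0(1/T)$ over it, with an error smaller than every power of $1/T$.

Take a small $r_0>0$. For $|x|\le2r_0T$, the ratio $\log(T/|x|)/\log T$ lies between $(1+|\log|x||)^{-1}$ and $1+|\log|x||$. So the integrand lies between constant multiples of $|x|^\alpha(1+|\log|x||)^{\mp|\kappa|}$.

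Fix an integer $q>|\alpha|+2$. The total mass of $\nu_n$ is $O(T^q)$. It follows that $\nu_n\to\nu$ on bounded intervals. It also follows that, for each $\eta\in(0,1]$ and large $n$,

$$
\nu_n[-x,x]\le Cx^q\quad(x\ge1),\qquad \nu_n[x,x+\eta]\ge c_\eta(1+|x|)^{-q}\quad(|x|\le r_0T). \tag{13}
$$

Let $\Lambda(a)=\inf\{\int F^2d\nu:F\in\mathcal E_a,\ F(0)=1\}$. It is finite, as a high power of a rescaled $\sin z/z$ shows. By scaling, $\Lambda(a)=a^{-1-\alpha}\Lambda$. Since $n\delta_nf_0(\delta_n)\sim\tau^{-1-\alpha}m_n$, it suffices to prove

$$
\mathcal N(s)/m_n\to\Lambda(\tau)>0 .
$$

**Part (a), lower bound.** Fix $a>\tau$. By (11), choose $r\le r_0/2$ such that $U(z)+2y^2\le a|y|$ on $|z|\le2r$. Set

$$
F_n(z)=\sqrt{m_n}\,h_n(z/T)\,e^{-z^2/T}.
$$

Then $\int F_n^2d\nu_n\le1$. Since $-\operatorname{Re}z^2=2y^2-|z|^2$, Lemma 3 gives

$$
|F_n(z)|\le\exp\{a|y|-|z|^2/T+o(T)\}\qquad(|z|\le2rT).
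$$

In particular, $|F_n(z)|\le e^{a|y|}$ for $rT\le|z|\le2rT$ and large $n$.

Let $M_n$ be the larger of one and $\max_{|x|\le2rT}|F_n(x)|/|x+i|^q$. Apply the maximum principle to $F_n(z)e^{iaz}(z+i)^{-q}$ on the upper half-disc of radius $2rT$. By symmetry,

$$
|F_n(z)|\le M_n(1+|z|)^qe^{a|y|}\qquad(|z|\le2rT). \tag{14}
$$

We claim that $M_n$ is bounded. If $M_n>1$, it is attained at a point $|x_n|<rT$. By (14) and Cauchy's estimate, $|F_n'|\le CM_n|x_n+i|^q$ on $[x_n,x_n+1]$. By (13) and $\int F_n^2d\nu_n\le1$, some point of $[x_n,x_n+\eta]$ has $|F_n|\le C_\eta|x_n+i|^{q/2}$. Hence $M_n\le C_\eta+C\eta M_n$, and a small fixed $\eta$ proves the claim.

By Montel's theorem, every subsequence of $F_n$ has a further subsequence converging locally uniformly to some $F\in\mathcal E_a$. This limit satisfies $\int F^2d\nu\le1$, so $\Lambda(a)F(0)^2\le1$. By (12), $F_n(0)^2\sim m_n/\mathcal N(s)$. Letting $a\downarrow\tau$ gives

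$$
\liminf\mathcal N(s)/m_n\ge\Lambda(\tau).
$$

The lower limit is also positive, because $F_n(0)$ is bounded.

**Part (a), upper bound.** Fix $a<\tau$ and $\epsilon>0$. Take $F\in\mathcal E_a$ with $F(0)=1$ and $\int F^2d\nu\le\Lambda(a)+\epsilon$. Multiply it by $(\sin\eta z/\eta z)^m$, with $m$ large and $m\eta$ small. This does not increase the integral, and we may then assume

$$
|F(z)|\le C(1+|z|)^{-q}e^{a'|y|}\quad\text{for some }a'<\tau .
$$

By (13), $\int F^2d\nu_n\to\int F^2d\nu$.

Choose $R>1$ with $\tau_R>a'$, and then $r$ with $a'|y|+2y^2\le U_R(z)$ on $|z|\le2r$. On that disc,

$$
\Phi_T(z)=F(Tz)e^{-Tz^2}\quad\text{satisfies}\quad|\Phi_T(z)|\le Ce^{T(U_R(z)-|z|^2)}.
$$

Apply Lemma 4 with $\varphi=U_R$, $c=r^2/2$ and any $R'\in(1,R)$. Put $\vartheta=\max_{|z|\le R'}U_R<1$. The resulting function has three properties:

- $g_T(0)\to1$.
- $|g_T|\le Cn^{\vartheta/2}$ on $|z|\le R'$, so $\|g_T\|_1\le Cn^{\vartheta/2}$ by Cauchy's estimate.
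- $|g_T(x)|\le|F(Tx)|+e^{-cT/4}$ for $x$ in the neighbourhood of $K$ in $[-1,1]$ where $U_R<c/4$.

At most $n^{o(1)}$ eigenvalues lie outside that neighbourhood. Since $m_n=n^{1+o(1)}$, the triangle inequality gives

$$
\sum_ig_T(\lambda_i)^2+s^2\|g_T\|_1^2\le m_n\Big(\int F^2d\nu+o(1)\Big).
$$

Use the filter $1-g_T/g_T(0)$ in (3), and let $\epsilon\downarrow0$ and $a\uparrow\tau$. This gives $\limsup\mathcal N(s)/m_n\le\Lambda(\tau)$. Together with the lower bound, it proves the limit and shows that $\Lambda>0$.

If $\alpha=0$ and $c_+=c_-$, the Paley–Wiener theorem gives $\int F^2dx\ge\pi F(0)^2$ on $\mathcal E_1$, with equality for $\sin z/z$. Thus $\Lambda=\pi c_+$.

**Part (b).** Lemma 3 at $z=0$ and (12) give $\mathcal N(s)\ge n^{1-U(0)-o(1)}$.

For the converse, fix $R\in(1,2)$ and $\epsilon>0$. On a disc $|z|<3r$ disjoint from $K$, write $U_R=\operatorname{Re}\Psi$, with $\Psi$ holomorphic and real on the real axis. Apply Lemma 4 with

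$$
\Phi_T=e^{T\Psi},\qquad\varphi=U_R+\epsilon|z|^2,\qquad c=\epsilon r^2 .
$$

Then $g_T(0)^2\sim n^{U_R(0)}$ and $|g_T|\le2e^{T\varphi}$ on $|z|\le R'$. We have $\varphi\le2\epsilon$ near $K$ in $[-1,1]$, and $\varphi\le1+4\epsilon$ everywhere. Using $1-g_T/g_T(0)$ in (3), together with Assumption 4.3, gives

$$
\mathcal N(s)\le n^{1-U_R(0)+4\epsilon+o(1)}.
$$

Let $\epsilon\downarrow0$ and $R\downarrow1$. ∎

### A.5 Proof of Theorem 4

**Step 1: the matrix problem.** Fix $s\in(0,1]$. Regularity and Lemma 1(iii) give $t_s=o(\sqrt{\mathcal N})$. By (7),

$$
\begin{gathered}
\operatorname{tr}G_s\sim\|G_s\|_F^2\sim\mathcal N,\\
\|G_s\|_{\rm op}+\|G_sW\|_F+\sup_{j\ge1}|\operatorname{tr}G_sW^j|=o(\sqrt{\mathcal N}).
\end{gathered}\tag{15}
$$

In particular, $\|G_s^2\|_F=o(\mathcal N)$. Under Assumption 3, $\tilde Z=Z\Sigma^{-1}$. So (8), and Lemma 2 with $Q=G_sW$, give

$$
\frac{Z'G_sZ}{\mathcal N}\to_p\Sigma,\qquad\frac{Z'G_s^2Z}{\mathcal N}\to_p\Sigma,\qquad\sup_{j\ge1}\|Z'G_sW^jZ\|=o_p(\sqrt{\mathcal N}). \tag{16}
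$$

**Step 2: the Lasso residual.** Let $w_s$ be the column of $G_sZ(Z'G_sZ)^{-1}$ corresponding to $z_0$. Then $w_s'z_l=\delta_{l0}$. By (16),

$$
B(w_s)=o_p(\mathcal N^{-1/2}),\qquad\mathcal N\|w_s\|^2\to_p\sigma_z^{-2}.
$$

Lemma 1(ii) now gives $J(s)\ge(\sigma_z^2+o_p(1))\mathcal N$.

Let $z^\perp=z_0-\sum_{l\ge1}\eta_lz_l$ be the population projection residual. Then $z_0-G_sz^\perp\in C(1+t_s)\mathcal C_Z$, so

$$
J(s)\le\|G_sz^\perp\|^2+C(1+t_s)^2=(\sigma_z^2+o_p(1))\mathcal N .
$$

Thus $J(s)/\mathcal N\to_p\sigma_z^2$ for every $s\in(0,1]$. By Lemma 1(iii), the optimal $t$ in (4) at $s=1$ satisfies $\hat t=o_p(\sqrt{\mathcal N})$.

Put $\hat w=r/J$. Then

$$
B(\hat w)=o_p(\mathcal N^{-1/2}),\qquad\mathcal N\|\hat w\|^2\to_p\sigma_z^{-2}. \tag{17}
$$

Also $|w_1'r-1|\le\hat tB(w_1)=o_p(1)$. Expanding the square gives $\|\hat w-w_1\|^2=o_p(1/\mathcal N)$.

By (15) and independence of the rows of $Z$,

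$$
\mathbb E\|WGz_l\|^2=o(\mathcal N),\qquad\mathbb E\sum_i(Gz_l)_i^4\le C\sum_i(G^2)_{ii}^2=o(\mathcal N^2).
$$

So $\|Ww_1\|$ and $\max_i|w_{1,i}|$ are $o_p(\mathcal N^{-1/2})$. The same therefore holds for $\hat w$:

$$
\|W\hat w\|+\max_i|\hat w_i|=o_p(\mathcal N^{-1/2}). \tag{18}
$$

**Step 3: normality.** To obtain uniformity, we argue along an arbitrary sequence in $\Theta$. Put $\varepsilon^0=\Gamma_{11}(0)e_1+\Gamma_{12}(0)e_2$. Its entries are independent, with variance $\sigma^2$ and bounded fourth moments.

Every filter satisfies $\|\{h(W)-h(0)I\}w\|\le\|h\|_1\|Ww\|$. Hence (9), (17) and (18) give

$$
\hat w'(y-\beta x)=\hat w'\varepsilon^0+o_p(\mathcal N^{-1/2}).
$$

By (18) and Lyapunov's theorem conditionally on $Z$, we have $\hat w'\varepsilon^0/(\sigma\|\hat w\|)\to_dN(0,1)$. By (10), $\hat w'x=\zeta+o_p(1)$. This proves the first limit in (a).

**Step 4: the standard error.** By (9),

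$$
G(y-\hat\beta x)=G\varepsilon^0+\sum_{l\ge1}h_l(0)Gz_l+GW\omega+(\beta-\hat\beta)Gx,
$$

where $\omega$ and $x$ are centred with bounded covariance. By (15) and Step 3, the last two terms have norm $o_p(\sqrt{\mathcal N})$.

By (8), $\|G\varepsilon^0\|^2=(\sigma^2+o_p(1))\mathcal N$. Given $Z$, the projection of $G\varepsilon^0$ on $Gz_1,\dots,Gz_k$ has expected squared norm at most $k\sigma^2\|G\|_{\rm op}^2=o(\mathcal N)$. Hence $\hat\sigma^2=\sigma^2+o_p(1)$. With (17), this proves the second limit.

**Step 5: efficiency.** We perturb the reduced-form mean while keeping the reduced-form errors fixed. Unperturbed filters refer to $\theta_0$.

Choose a polynomial $g$ with $g(0)=1$, $\|g\|_1\le1+t_1$ and $\|g(W)-G\|_F\le1$. Put $v=g(W)z^\perp/\sqrt{\mathcal N}$. By (15) and (16), $\|v\|^2\to_p\sigma_z^2$ and $\|Wv\|\to_p0$. Polynomial approximation then gives

$$
\|F(W)v-F(0)v\|\to_p0\quad\text{for every continuous }F\text{ on }[-1,1]. \tag{19}
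$$

At $\theta_0$ we can write $x=(\phi_0/a_2)(W)z^\perp+x^*$, where

$$
x^*=\sum_{l\ge1}\frac{\phi_l+\eta_l\phi_0}{a_2}(W)z_l+a_2(W)^{-1}u .
$$

Let $\Xi=\Gamma(0)\Gamma(0)'$ and $p=\Xi_{21}/\Xi_{11}$. For fixed $h\in\mathbb R$, put $\delta=h/\sqrt{\mathcal N}$ and consider the model

$$
\begin{aligned}
a_1(W)y&=(b+\delta g)(W)x+\sum_{l\ge1}\gamma_l(W)z_l+\varepsilon-\delta g(W)x^*,\\
a_2(W)x&=\sum_{l\ge0}\phi_l(W)z_l+\delta p\,(g\phi_0)(W)z^\perp+u .
\end{aligned}
$$

The vector $x^*$ does not involve $z_0$, so the term $\delta g(W)x^*$ can be absorbed into the $\gamma_l$ and the first row of $\Gamma$. This is therefore a model of the form (2), with direct effect $\beta+\delta$. Each filter changes by $O(|\delta|\|g\|_1)=o(1)$, so the model lies in $\mathcal U$ for large $n$.

Given $Z$, transform the data by computing the two structural residuals at $\theta_0$ and applying $\Gamma(W)^{-1}$. This transformation is one-to-one. Under the perturbed model it yields $e+\Delta_h$, where

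$$
\Delta_h=h\,\Gamma(W)^{-1}\begin{pmatrix}\{(1+\delta pg)\phi_0/a_2\}(W)v\\ p\,\phi_0(W)v\end{pmatrix}.
$$

By (19), $\|\Delta_h-h\Delta\|\to_p0$, where $\Delta=\zeta\{\Gamma(0)^{-1}(1,p)'\}\otimes v$. The choice of $p$ gives $(1,p)\Xi^{-1}(1,p)'=1/\sigma^2$, so $\|\Delta\|^2\to_p1/V$.

Under $\theta_0$, the log-likelihood ratio is therefore

$$
\Delta_h'e-\tfrac12\|\Delta_h\|^2=h\Delta'e-\frac{h^2}{2V}+o_p(1),\qquad\Delta'e\to_dN(0,1/V).
$$

The submodel is locally asymptotically normal with information $1/V$. The Hájek–Le Cam theorem states that the asymptotic minimax risk for estimating $h$ in such a family is at least $\mathbb E\,\ell(N(0,V))$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). This proves (b). ∎

### A.6 Proof of Proposition 1

(a) We have

$$
\hat\beta_\Omega=\frac{\sum_{i\notin\Omega}(E_i'z_0)(E_i'y)}{\sum_{i\notin\Omega}(E_i'z_0)(E_i'x)} .
$$

Each summand has a bounded second moment. By Cauchy–Schwarz, the sums over $\Omega$ are at most $|\Omega|^{1/2}O_p(\sqrt n)=o_p(n)$ in absolute value.

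By (8), the full sums divided by $n$ equal $\sigma_z^2\beta n^{-1}\operatorname{tr}(I-\rho W)^{-1}+o_p(1)$ and $\sigma_z^2+o_p(1)$. The trace inequality follows from $(1-t)^{-1}\ge1+t+t^2/2$ for $|t|<1$.

(b) Let $\Pi$ be the projection on $\ker W$. Then $\hat\beta_\Omega=w'y/w'x$, where $w$ is the column of $\Pi Z(Z'\Pi Z)^{-1}$ corresponding to $z_0$.

Since $n_0\sim\mathcal N$, the matrix $\Pi$ satisfies (15). The calculations for $w_1$ in Steps 1 and 2 of Appendix A.5 show that $w$ satisfies (17) and (18), with $w'z_0=1$. Hence $w'x=\zeta+o_p(1)$, and Step 3 gives the limit. ∎
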